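# Kalman's Conjecture Holds in Every Order for Pole Radius Below (√5−1)/2 or Damping Ratio at Least 1/2

Claude

*Autonomous unpublished manuscript*

Abstract— **We study a single-input, single-output linear system of arbitrary order in feedback with a static nonlinearity whose slope lies in $[m,L]$. Kalman's conjecture asserts that stability for all constant gains in $[m,L]$ implies global stability. It is false in general. We prove that it becomes true under a pole margin that does not depend on the order. In discrete time, it suffices that the closed-loop poles for all these gains have modulus below $(\sqrt5-1)/2$. This radius is sharp. At the radius itself, the only counterexamples, up to loop transformation and realization, are the tuned Heavy-ball algorithm with condition ratio $9+4\sqrt5$ and its mirror image. In continuous time, it suffices that these poles are stable with damping ratio at least $1/2$. Both results also hold for gradient nonlinearities in any dimension. For that larger class, $1/2$ cannot be replaced by $1/6$. The proofs construct an integral quadratic constraint (IQC) from the phase of the plant on the boundary of the pole region.**

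## I. INTRODUCTION

This paper concerns what a linear analysis can guarantee about a nonlinear feedback system. In optimization, an algorithm is tuned on quadratics and then applied to general strongly convex functions. In control, a loop is checked for a range of constant gains and then closed around a nonlinearity with slope in that range. Kalman conjectured that the linear check suffices for global stability [1]. In continuous time this is true up to order three and false from order four [2], [3]. In discrete time it already fails at order two [4], [5].

Our starting point is the Heavy-ball algorithm [6] tuned for quadratics. Lessard, Recht and Packard showed that it can enter a limit cycle [7]. Badithela and Seiler matched an IQC bound with a three-cycle and obtained the exact boundary $\kappa_S=9+4\sqrt5$ for the condition ratio [8]. Later work found cycles for many other tunings [9], and the exact worst-case rate over all dimensions [10]. For a general discrete-time plant, the Zames–Falb multiplier test is exact if the nonlinearity may have any dimension [11]. The test can be conservative for scalar nonlinearities [12]. These results treat one algorithm, or require a multiplier search for each plant. They do not say how much linear stability is enough for all plants.

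The main contribution of this paper is an answer to that question. The answer has two parts.

First, at $\kappa_S$ the tuned Heavy-ball has rate $r_0=(\sqrt5-1)/2$ on quadratics. We prove that **every** discrete-time system whose closed-loop poles have smaller modulus, for all gains in the slope range, is globally exponentially stable. We also find all counterexamples at radius $r_0$ (Theorem 2). Thus the limit cycle in [8] is the extremal counterexample to the discrete-time Kalman conjecture among plants of all orders.

Second, the original continuous-time conjecture holds in every order if the closed-loop poles have damping ratio at least $1/2$ (Theorem 3). We do not claim that this second constant is optimal. Both hypotheses can be read from a root locus.

The proofs draw on several known ideas. Describing a root locus constraint by a map into a slit plane is standard in gain margin optimization [13], and was applied to the Heavy-ball in [14]. We use the multipliers of O'Shea, Zames and Falb [15], [16], including their noncausal form for rate bounds [17]. Multipliers with interlacing real poles and zeros go back to [18], and their two-sided products appear in probability [19]. The new step is to move the phase of the plant from the boundary of the pole region onto a real segment, where it defines such a multiplier. Stability for all plants then follows from one integral inequality. Our limit cycles follow [5], [8] and [20].

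## II. BACKGROUND

### A. Feedback System

Fix real numbers $m<L$. Let $S(m,L)$ be the set of continuously differentiable $f:\mathbb R^d\to\mathbb R$, for any $d\ge1$, such that $\nabla f(0)=0$ and both $f-\frac m2|\cdot|^2$ and $\frac L2|\cdot|^2-f$ are convex. For $d=1$, the gradients are exactly the nonlinearities through the origin with slope in $[m,L]$.

Let $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times1}$ and $C\in\mathbb R^{1\times n}$. We consider

$$\eta_{k+1}=A\eta_k+B\nabla f(C\eta_k) \tag{1}$$

and

$$\dot\eta=A\eta+B\nabla f(C\eta). \tag{2}$$

For $d>1$, the matrices stand for their Kronecker products with $I_d$. We call the system *absolutely stable* if the origin is globally exponentially stable, with constants independent of $d$ and of $f\in S(m,L)$.

The *closed-loop poles* are the roots of $p_\lambda(z):=\det(zI-A-\lambda BC)$ for all $\lambda\in[m,L]$. We use $z$ as the transform variable in both time domains. With $A_m:=A+mBC$, define the loop-transformed plant

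$$H(z):=\frac{p_L(z)}{p_m(z)}=1-(L-m)C(zI-A_m)^{-1}B. \tag{3}$$

Since $BC$ has rank at most one, the polynomials $p_\lambda$ are the convex combinations of $p_m$ and $p_L$. Therefore

$$z\text{ is not a closed-loop pole}\ \Longrightarrow\ H(z)\in\mathbb C\setminus(-\infty,0]. \tag{4}$$

At such points, $\arg H\in(-\pi,\pi)$ denotes the principal argument.

### B. Integral Quadratic Constraints

In discrete time, fix $\rho\in(0,1]$, use the inner product $\langle v,u\rangle=\sum_k\rho^{-2k}v_k^Tu_k$, and let $\Gamma$ be the circle $|z|=\rho$. In continuous time, use the $L_2$ inner product and let $\Gamma$ be the imaginary axis together with $\infty$. In that case "inside $\Gamma$" means the open left half-plane. The signal norm is $\|\cdot\|$, and signals vanish at negative times.

*Definition 1:* A discrete-time *multiplier* is $M(z)=h_0-\sum_{j\ne0}h_jz^{-j}$, where

$$h_j\ge0,\qquad \sum_{j\ne0}h_j\le h_0,\qquad \sum_{j\ne0}h_j\rho^{-2j}\le h_0. \tag{5}$$

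A continuous-time multiplier is $M(z)=h_0-\int_{\mathbb R}h(t)e^{-zt}dt$, where $h\ge0$ and $\int h\le h_0$.

A multiplier is continuous on $\Gamma$ and acts as a bounded convolution operator. The next lemma and theorem are known [16], [17], [21]. We include short proofs of the forms that we need.

*Lemma 1 (Zames–Falb IQC):* Let $f\in S(m,L)$ and $\|y\|<\infty$. Put $u=Ly-\nabla f(y)$ and $v=\nabla f(y)-my$. Then $\langle v,Mu\rangle\ge0$ for every multiplier $M$.

*Proof:* Define $q(y)=(L-m)\big(f(y)-f(0)-\frac m2|y|^2\big)-\frac12|v|^2$. The standard inequality for smooth convex functions [22, Thm. 2.1.5], applied to $f-\frac m2|\cdot|^2$ at two points $y,y'$, reads

$$q(y)-q(y')\le v^T(u-u').$$

Taking either point to be zero gives $0\le q(y)\le v^Tu$.

In discrete time, let $I=\langle v,u\rangle$ and $I_0=\sum_k\rho^{-2k}q(y_k)\in[0,I]$. Summing the inequality with $y=y_k$ and $y'=y_{k-j}$ gives

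$$\langle v,u_{\cdot-j}\rangle\le(I-I_0)+\rho^{-2j}I_0.$$

Multiply by $h_j$, sum over $j\neq0$, and use (5). In continuous time, the same argument gives $\langle v,u(\cdot-t)\rangle\le\langle v,u\rangle$ for every $t$. ■

### C. Frequency Condition for Convergence

*Theorem 1:* Assume that the eigenvalues of $A_m$ lie strictly inside $\Gamma$ and that some multiplier satisfies

$$\operatorname{Re}\,[M(z)H(z)]>0\quad\text{for all }z\in\Gamma. \tag{6}$$

Then the system is absolutely stable. In discrete time, $|\eta_k|\le K\rho^k|\eta_0|$ with $K$ independent of $d$ and $f$.

*Proof:* Add an input $e$ of finite norm to the state equation. Its right side becomes $A_m\eta+Bv+e$, with $v$ as in Lemma 1 for $y=C\eta$.

Suppose first that $\|\eta\|<\infty$. By (3), $u=-Hv+w$, where $\|w\|\le K_1(|\eta_0|+\|e\|)$. By compactness, $\operatorname{Re}(MH)\ge\delta>0$ on $\Gamma$. Lemma 1 and Parseval's identity give $\delta\|v\|^2\le\langle v,Mw\rangle$. Hence

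$$\|\eta\|\le\gamma(|\eta_0|+\|e\|), \tag{7}$$

with $\gamma$ independent of $d$ and $f$.

To remove the assumption $\|\eta\|<\infty$, replace $v$ by $\tau v$ with $\tau\in[0,1]$. This corresponds to another function in $S(m,L)$. For $\tau=0$, all solutions have finite norm. Suppose this holds for $\tau$, and let $\eta$ be a solution for $\tau'$. Up to any time $T$, it agrees with the solution for $\tau$ driven by the input $e+(\tau'-\tau)Bv\,1_{[0,T]}$. By (7), the norm truncated at $T$ satisfies

$$\|\eta\|_T\le\gamma(|\eta_0|+\|e\|)+\gamma|\tau'-\tau|(L-m)|B||C|\,\|\eta\|_T.$$

Thus $\|\eta\|<\infty$ whenever $|\tau'-\tau|$ is below a fixed constant. Finitely many steps reach $\tau=1$.

In discrete time, (7) gives $|\eta_k|\le\gamma\rho^k|\eta_0|$. For $\rho=1$, and in continuous time, let $V(t)$ be the energy of $\eta$ from time $t$ onward. By (7) and time invariance, $V(t)\le\gamma^2|\eta(t)|^2$, so $V$ decays exponentially. Finally, $|\eta(t)|^2\le K_2V(t)$. This is immediate for (1), and for (2) it follows from the uniform Lipschitz bound on the right side. ■

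### D. The Tuned Heavy-ball Algorithm

Let $m>0$, $\kappa=L/m$ and $r=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. The tuned Heavy-ball is

$$x_{k+1}=x_k-\frac{4}{(\sqrt L+\sqrt m)^2}\nabla f(x_k)+r^2(x_k-x_{k-1}).$$

It has the form (1), all its closed-loop poles have modulus $r$, and

$$H(z)=\left(\frac{z+r}{z-r}\right)^2.$$

The stability boundary in [8] is $\kappa_S=9+4\sqrt5\approx17.94$ (misprinted there in places as $9+5\sqrt{14}$). It corresponds to $r=r_0$, where

$$r_0:=\frac{\sqrt5-1}{2},\qquad r_0^{-1}+r_0=\sqrt5,\qquad r_0^{-1}-r_0=1. \tag{8}$$

Replacing $\nabla f(y)$ by $(m+L)y-\nabla f(y)$ exchanges $p_m$ and $p_L$. We call the resulting system, with plant $1/H$, the *mirror image*.

## III. RESULTS

### A. Pole Regions that Guarantee Convergence

*Theorem 2 (Discrete time):* Assume that all closed-loop poles of (1) satisfy $|z|\le r$, where $0<r\le r_0$.

(a) If $r<r_0$, then there is a constant $K$ such that, for all $d$ and all $f\in S(m,L)$,

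$$|\eta_k|\le K\,(r/r_0)^{k/2}\,|\eta_0|.$$

(b) If $r=r_0$, then (1) is absolutely stable unless

$$H(z)=\left(\frac{z+r_0}{z-r_0}\right)^{\pm2}. \tag{9}$$

(c) In both cases of (9), there is an $f\in S(m,L)$ with $d=1$ for which (1) has an orbit of period three.

For the tuned Heavy-ball, the rate in (a) was obtained in [10, Thm. 2.2]. Here it holds for every plant.

*Theorem 3 (Continuous time):* (a) Assume that all closed-loop poles of (2) are nonzero and satisfy $-\operatorname{Re}z\ge\frac12|z|$. Then (2) is absolutely stable.

(b) With $\frac16$ in place of $\frac12$ the statement is false. There is a counterexample with a periodic orbit and $d=4$.

An optimization algorithm of the form (1) can meet the hypothesis of Theorem 2 only for $\kappa\le\kappa_S$, because the Heavy-ball rate is optimal on quadratics [14]. The next result allows poles arbitrarily close to $1$ and has no such restriction.

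*Corollary 1:* System (1) is absolutely stable if every nonzero closed-loop pole satisfies $z\ne1$ and $\left|\arg\frac{1-z}{z}\right|\le\frac\pi3$.

The feedback structure is essential. There are polynomial maps with all Jacobian eigenvalues equal to $\frac12$, and polynomial vector fields with all Jacobian eigenvalues equal to $-1$, that have unbounded orbits [23].

### B. Multipliers with Prescribed Phase

In discrete time, set $J=(0,\rho^2)$ and $z^*=\rho^2/z$. In continuous time, set $J=(-\infty,0)$ and $z^*=-z$. In both cases $z^*=\bar z$ on $\Gamma$. Let $\Gamma_+$ be the part of $\Gamma$ in the open upper half-plane. For measurable $\sigma:J\to[-1,1]$, define

$$P(z,a):=\frac{\operatorname{Im}z}{|z-a|^2},\qquad \chi_\sigma(z):=\int_J\sigma(a)P(z,a)\,da.$$

*Lemma 2 (Phase test):* Assume that all closed-loop poles lie strictly inside $\Gamma$. Then a multiplier satisfying (6) exists in each of the following cases.

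1. In discrete time, $|\arg H+\chi_\sigma|<\pi/2$ at every point of $\Gamma_+$.
2. In continuous time, $\int_J|\sigma(a)/a|\,da<\infty$ and $\sup_{\Gamma_+}|\arg H+\chi_\sigma|<\pi/2$.

*Proof:* Let $\sigma_\pm$ be the positive and negative parts of $\sigma$. Put

$$E_\pm(z)=\exp\left(-\int_J\frac{\sigma_\pm(a)}{z-a}\,da\right),\qquad M(z)=E_+(z)E_-(z^*). \tag{10}$$

On $\Gamma_+$, the function $M$ is nonzero and has argument $\chi_\sigma$.

Suppose first that $\sigma_+$ and $\sigma_-$ are indicators of finite unions of compact subintervals of $J$. If the disjoint intervals for $\sigma_+$ are $[a_i,b_i]$, then

$$E_+(z)=\prod_i\frac{z-b_i}{z-a_i}=1-\sum_i\frac{\alpha_i}{z-a_i}.$$

Each $\alpha_i$ is positive because the poles and zeros interlace. The same holds for $E_-$, with poles $a_j'$. Both functions are positive on the real axis to the right of $J$, which is where $z\mapsto z^*$ sends $J$. Partial fractions therefore give

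$$M(z)=\text{const}-\sum_i\frac{\beta_i}{z-a_i}-\sum_j\frac{\beta_j'}{z^*-a_j'},\qquad\beta_i,\beta_j'>0.$$

The fractions are transforms of nonnegative causal and anticausal kernels. In discrete time, their expansions converge on $\rho^2\le|z|\le1$, and $M(1),M(\rho^2)>0$. This gives (5). In continuous time, $M(0)>0$ gives $\int h<h_0$. So $M$ is a multiplier.

General $\sigma_\pm$ are weak-\* limits of such indicators. To see this, use a fine partition and place in each cell an interval with nearly the same integral.

In case 2, we have $|P(i\omega,a)|\le1/(2|a|)$. Restricting $\sigma$ to a large compact subset of $J$ thus changes $\chi_\sigma$ by a uniformly small amount. On that subset, the kernels $P(z,\cdot)$ with $z\in\Gamma$ form a compact family of continuous functions. The phases of the approximating multipliers then converge uniformly on $\Gamma$. One of them satisfies (6) on $\Gamma_+$, and by symmetry on its conjugate. At $0$ and $\infty$, both $M$ and $H$ are positive.

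In case 1, each approximating factor satisfies $|E_\pm-1|\le1$ on $\Gamma$, because $\alpha_i,a_i>0$ and $E_\pm(\rho)>0$. The approximating multipliers therefore converge boundedly to (10) on $\Gamma\setminus\{1\}$. Their Laurent coefficients converge, and Fatou's lemma preserves (5). Hence (10) agrees with a multiplier on $\Gamma\setminus\{1\}$, and $\operatorname{Re}(MH)>0$ there. If $\rho<1$, this finishes the proof. If $\rho=1$, use $M+\varepsilon$ for small $\varepsilon>0$. It satisfies (6) near $z=1$ because $H(1)>0$, and elsewhere by compactness. ■

### C. Discrete Time

The next lemma contains the sharp constant. Its statement involves no plant.

*Lemma 3:* For $\omega\in(0,\pi)$, write $c=\cos\omega$ and $s=\sin\omega$, and define

$$k_1(b)=P(\sqrt5c+is,\,b),\qquad k_2(b)=P(4c-2+4is,\,b).$$

Then

$$T(\omega):=\int_{-2}^2|k_1-k_2|\,db\le\frac\pi2.$$

Equality holds only at $\omega=2\pi/3$, and there $k_1>k_2$ on $[-2,2]$.

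*Proof:* Write $k_1=s/N_1$ and $k_2=4s/N_2$, where

$$N_1=(b-\sqrt5c)^2+s^2,\qquad N_2=(b+2-4c)^2+16s^2.$$

Then $N_1(\pm2)=(\sqrt5\mp2c)^2$, $N_2(2)=32(1-c)$ and $N_2(-2)=16$. Integration over $[-2,2]$ gives the masses

$$\mu_1=\int k_1=2\arctan(2s),\qquad\mu_2=\int k_2=\frac{\pi-\omega}{2}.$$

The sign of $k_1-k_2$ is that of $Q:=N_2-4N_1$. This is a concave quadratic in $b$, with vertex $b_*=(2+(4\sqrt5-4)c)/3$ and end values

$$Q(2)=4\big(3+(4\sqrt5-8)c-4c^2\big),\qquad Q(-2)=16-4(\sqrt5+2c)^2.$$

We distinguish four ranges of $\omega$.

*Range 1: $-\frac34\le c\le-\frac18$.* Both end values are positive, so $k_1>k_2$ and $T=\mu_1-\mu_2$. The inequality $T\le\pi/2$ is equivalent to $2\sin\omega\tan(\omega/4)\le1$. This reads

$$4\cos(\omega/2)\big(1-\cos(\omega/2)\big)\le1.$$

It always holds, with equality only at $\omega=2\pi/3$.

*Range 2: $c\le-\frac34$.* The concave quadratic $9N_2-32N_1$ is positive at $b=-2$. At $b=2$ it equals $32[9(1-c)-(\sqrt5-2c)^2]$. This is concave in $c$ and positive at $c=-1$ and $c=-\frac34$. Hence $k_1\ge\frac89k_2$ on $[-2,2]$, and

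$$T=\mu_1-\mu_2+2\int(k_2-k_1)_+\le\mu_1-\tfrac79\mu_2.$$

The derivative of the right side in $\omega$ is $4c/(1+4s^2)+\frac7{18}$, which is negative in this range. Its value at $c=-\frac34$ is less than $89.8^\circ$.

*Range 3: $\omega\le7^\circ$.* Here $b_*>2$ and $Q(2)<0$. Thus $k_1<k_2$ on $[-2,2]$, and $T=\mu_2-\mu_1<\pi/2$.

*Range 4: $\omega\ge7^\circ$ and $c\ge-\frac18$.* Here $\omega<97.2^\circ$. We have $Q(2)>0$ if $c\le0.9$, and $b_*>2$ if $c\ge0.9$. So $Q$ can change sign on $[-2,2]$ only from negative to positive. Consider the antiderivative of $k_1-k_2$,

$$D(b)=\arctan\xi-\arctan\frac{\xi+\nu}{4},\qquad \xi=\frac{b-\sqrt5c}{s},\qquad \nu=\frac{2-(4-\sqrt5)c}{s}>0.$$

The sign pattern of $Q$ gives

$$T\le D(2)+D(-2)-2\inf_{\mathbb R}D.$$

Now $D$ is the argument of $(1+i\xi)/(4+i(\xi+\nu))$. This point lies on the circle with center $(5-i\nu)/8$ and radius $\sqrt{9+\nu^2}/8$. Hence

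$$D\ge-G(\nu),\qquad G(\nu):=\arctan\frac\nu5+\arctan\frac{\sqrt{9+\nu^2}}{4}.$$

Adding the arctangents at the endpoints gives

$$D(2)+D(-2)=2F(\omega)-\frac\pi2,\qquad F(\omega):=\arg(c+i\sqrt5s)-\frac{3\omega}{4}.$$

It therefore suffices to show that $F+G<\pi/2$.

The function $G$ is increasing. The function $\nu(\omega)$ first decreases and then increases, so its maximum on any interval is at an endpoint. Since $F'=\sqrt5/(1+4s^2)-\frac34$, in this range $F$ increases until $s^2=(4\sqrt5-3)/12$, at $\omega\approx44.7^\circ$, and then decreases. These facts give the following upper bounds, all rounded upward.

| Interval of $\omega$ | $F$ | $\nu$ | $G$ | $F+G$ |
|---|---|---|---|---|
| $[7^\circ,11^\circ]$ | $15.3^\circ$ | $2.24$ | $67.3^\circ$ | $82.6^\circ$ |
| $[11^\circ,70^\circ]$ | $32.2^\circ$ | $1.50$ | $56.7^\circ$ | $88.9^\circ$ |
| $[70^\circ,80^\circ]$ | $28.3^\circ$ | $1.72$ | $59.9^\circ$ | $88.2^\circ$ |
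| $[80^\circ,90^\circ]$ | $25.5^\circ$ | $2.00$ | $63.9^\circ$ | $89.4^\circ$ |
| $[90^\circ,97.2^\circ]$ | $22.5^\circ$ | $2.24$ | $67.3^\circ$ | $89.8^\circ$ |

Every entry in the last column is below $90^\circ$. ■

*Proof of Theorem 2(a), (b):* Set $R=r/r_0$ and $\rho=\sqrt R$. Then $r<R\le\rho\le1$ and $J=(0,R)$.

The map $w=z/r+r/z$ takes $\{|z|>r,\ \operatorname{Im}z>0\}$ conformally onto the upper half-plane. It takes the semicircle $|z|=r$ to $[-2,2]$. By (4), $\arg H$ is harmonic in this region, is bounded by $\pi$, and vanishes on the two real boundary rays. The Poisson representation gives a measurable $\hat\sigma:[-2,2]\to[-1,1]$ with

$$\arg H(z)=-\int_{-2}^2\hat\sigma(b)P(w,b)\,db. \tag{11}$$

Move this density to $J$ by setting $\sigma(a)=\hat\sigma(4a/R-2)$. Then

$$\chi_\sigma(z)=\int_{-2}^2\hat\sigma(b)P(4z/R-2,b)\,db.$$

At $z=Re^{i\omega}$, (8) gives $w=\sqrt5\cos\omega+i\sin\omega$. Hence $\Phi:=\arg H+\chi_\sigma$ satisfies

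$$\Phi(Re^{i\omega})=-\int_{-2}^2\hat\sigma\,(k_1-k_2)\,db,\qquad|\Phi(Re^{i\omega})|\le T(\omega)\le\frac\pi2. \tag{12}$$

Suppose $r<r_0$. The function $\Phi$ is bounded and harmonic on $\{|z|>R,\ \operatorname{Im}z>0\}$, and it vanishes on the real boundary rays. By (12) and the maximum principle, $|\Phi|<\pi/2$ in the interior. The interior contains $\Gamma_+$ because $\rho>R$. Lemma 2 and Theorem 1 prove (a).

Suppose $r=r_0$, so that $R=\rho=1$. By Lemma 3, we have $|\Phi|<\pi/2$ on $\Gamma_+$ unless $\hat\sigma=1$ almost everywhere or $\hat\sigma=-1$ almost everywhere. If the strict inequality holds, Lemma 2 and Theorem 1 give absolute stability. Otherwise, (11) gives $\arg H=\pm\arg\frac{w+2}{w-2}$. Since $H(\infty)=1$ and

$$\frac{w+2}{w-2}=\left(\frac{z+r_0}{z-r_0}\right)^2,$$

the plant is one of those in (9). This proves (b). ■

For comparison, (11) gives $|\arg H|\le4\arctan r$ on the unit circle, with equality for the tuned Heavy-ball at $z=i$. The circle criterion, which is the case $M=1$, therefore covers all plants only for $r<\sqrt2-1$.

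### D. Continuous Time

*Proof of Theorem 3(a):* There are no closed-loop poles in $|\arg z|<2\pi/3$. The map $w=z^{3/2}$ takes the upper half of this sector onto the upper half-plane. By (4) and the Poisson representation,

$$\arg H(z)=-\int_0^\infty\sigma(-t)\,P(z^{3/2},-t^{3/2})\,\tfrac32\sqrt t\,dt,$$

where $|\sigma|\le1$ and $-\pi\sigma(-t)$ is the boundary value of $\arg H$ at $te^{2\pi i/3}$. We use this $\sigma$ on $J=(-\infty,0)$. The rational function $H$ is finite and positive at $0$ and $\infty$. Hence $\sigma(-t)=O(\min(t,1/t))$, and $\int_J|\sigma(a)/a|\,da<\infty$.

At $z=i\omega$ with $\omega>0$, rescaling $t$ by $\omega$ gives

$$|\arg H(i\omega)+\chi_\sigma(i\omega)|\le\int_0^\infty|\ell_1-\ell_2|\,dt, \tag{13}$$

where

$$\ell_1(t)=\frac{3\sqrt t}{2\sqrt2\,(t^3-\sqrt2\,t^{3/2}+1)},\qquad\ell_2(t)=\frac1{1+t^2}.$$

These kernels have masses $3\pi/4$ and $\pi/2$. Both measures $\ell_j\,dt$ are invariant under $t\mapsto1/t$. With $t=e^x$, we have $\ell_1\ge\ell_2$ exactly when

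$$\cosh\frac{3x}{2}-\frac{3}{2\sqrt2}\cosh x\le\frac1{\sqrt2}.$$

The left side is even and increases for $x>0$. It is below $0.64$ at $t=2.6$ and above $0.77$ at $t=2.8$. So $\ell_1\ge\ell_2$ precisely on an interval $[1/t_0,t_0]$ with $2.6<t_0<2.8$. Integrating the two equal tails gives

$$\int_0^\infty|\ell_1-\ell_2|\,dt=\frac\pi4+4\left[\arctan\frac1{t_0}-\arctan\frac{1}{\sqrt2\,t_0^{3/2}-1}\right].$$

The first arctangent is less than $21.05^\circ$, by $t_0>2.6$. The second is greater than $10.05^\circ$, by $t_0<2.8$. The right side of (13) is therefore less than $89^\circ$. Lemma 2 and Theorem 1 complete the proof. ■

*Proof of Corollary 1:* The stated pole region lies in the open unit disk. Put $\zeta=1-1/z$. As a function of $\zeta$, the plant $H$ takes values in $\mathbb C\setminus(-\infty,0]$ on $|\arg\zeta|<2\pi/3$.

Construct $\sigma$ in the variable $\zeta$ as in the preceding proof. The bounded harmonic function $\arg H+\chi_\sigma$ vanishes on the positive real $\zeta$-axis. Its modulus is at most $89^\circ$ on the positive imaginary axis, by (13). The same bound therefore holds in the first quadrant, which contains the image of the upper unit semicircle.

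The map $z\mapsto\zeta$ preserves the upper half-plane and takes $(0,1)$ onto $(-\infty,0)$. By uniqueness of bounded harmonic extensions, $\chi_\sigma(\zeta)=\chi_{\tilde\sigma}(z)$, where $\tilde\sigma(a)=\sigma(1-1/a)$ on $(0,1)$. Apply case 1 of Lemma 2 and Theorem 1 with $\rho=1$. ■

### E. Construction of Limit Cycles

Both constructions prescribe a periodic input $v$ to the stable linear system with matrices $(A_m,B)$. Its periodic response has $u:=(L-m)C\eta-v=-Hv$. It then remains to find $f\in S(m,L)$ with

$$\nabla f(y)=my+v\quad\text{at}\quad y=\frac{u+v}{L-m}. \tag{14}$$

*Proof of Theorem 2(c):* This is the cycle of [8], written in the form used in [5]. For the plants (9), $\arg H(e^{2\pi i/3})=\mp2\pi/3$. Let $g=|H(e^{2\pi i/3})|$. We may therefore take

$$u_k=g\cos(2\pi k/3),\qquad v_k=\cos(2\pi k/3\mp\pi/3).$$

The three pairs $(u_k,v_k)$ are $(g,\frac12)$, $(-\frac g2,\frac12)$ and $(-\frac g2,-1)$, in some order. They lie on the nondecreasing curve

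$$\{u=-\tfrac g2,\ v\le\tfrac12\}\cup\{u\ge-\tfrac g2,\ v=\tfrac12\}.$$

Constant solutions of the linear system give the line $u=-H(1)v$. This line meets the curve because $H(1)>0$. Subtract the corresponding constant solution from the periodic one. The translated curve passes through the origin. Through (14), it defines a piecewise linear gradient with slopes $L$ and $m$, and (1) has a three-cycle for this gradient. ■

*Proof of Theorem 3(b):* We use the two-frequency obstruction of [20]. Let $\Omega$ be the closed sector $|\arg z|\le99.8^\circ$, including $0$ and $\infty$. Every point outside $\Omega$ has damping ratio greater than $\cos80.2^\circ>\frac16$. For small $\varepsilon>0$, define

$$H_\varepsilon(z)=\frac{w+\varepsilon}{w+2}\cdot\frac{\varepsilon w+1}{w+2},\qquad w=z^{9/5}.$$

On $\Omega$, the arguments of the two factors have opposite signs, and each has modulus at most $|\arg w|<\pi$. Thus $H_\varepsilon(\Omega)$ is a compact subset of $\mathbb C\setminus(-\infty,0]$. As $\varepsilon\to0$, the arguments of $H_\varepsilon(i)$ and $H_\varepsilon(2i)$ tend to approximately $129.2^\circ$ and $-119.3^\circ$.

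By Mergelyan's theorem, $H_\varepsilon$ is a uniform limit on $\Omega$ of polynomials in $1/(z+1)$. Symmetrizing makes their coefficients real. Choose a close approximation and divide it by its positive value at infinity. This gives a plant $H$ with $p_m=(z+1)^n$, which we realize through (3) with $(m,L)=(0,1)$. Since $H(\Omega)$ avoids $(-\infty,0]$, there are no closed-loop poles in $\Omega$. Moreover,

$$\arg\frac{-1}{H(i)}=\psi_1\in(50^\circ,52^\circ),\qquad\arg\frac{-1}{H(2i)}=-\psi_2,\quad\psi_2\in(60^\circ,62^\circ).$$

Identify $\mathbb R^4$ with $\mathbb C^2$. For $j=1,2$, take $u_j(t)=U_je^{ijt}$ and $v_j=-u_j/H(ij)$, with $U_j^2=|H(ij)|/(j\sin\psi_j)$. For all $t$ and $\tau$, direct expansion gives

$$\begin{aligned}v(t)^T\big(u(t)-u(t-\tau)\big)&=(1-\cos\tau)\big[\cot\psi_1+(1+\cos\tau)\cot\psi_2+\sin\tau\big]\\&\ge(1-\cos\tau)\big[\cot\psi_1-\tan(\psi_2/2)\big]\ \ge\ 0.\end{aligned}$$

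Averaging over $\tau$ also gives $v(t)^Tu(t)\ge0$. Hence the convex function

$$q(x)=\max\Big\{0,\ \max_t\,v(t)^T(x-u(t))\Big\}$$

vanishes at $0$ and at every $u(t)$. It satisfies $0\in\partial q(0)$ and $v(t)\in\partial q(u(t))$.

The Moreau envelope $f(y)=\min_x\{q(x)+\frac12|y-x|^2\}$ belongs to $S(0,1)$ and satisfies $\nabla f(u(t)+v(t))=v(t)$. This is (14), so (2) has a nonconstant periodic orbit. ■

## IV. CONCLUSIONS

We have shown that Kalman's conjecture holds for single-input, single-output plants of every order once the closed-loop poles have a fixed margin. In discrete time, the exact critical radius is $(\sqrt5-1)/2$. The tuned Heavy-ball at condition ratio $9+4\sqrt5$ and its mirror image are the only exceptions at that radius. In continuous time, damping ratio $1/2$ is sufficient. For gradient nonlinearities of arbitrary dimension, the critical damping ratio lies between $1/6$ and $1/2$.

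The exact continuous-time constant remains open, and it may be smaller for scalar nonlinearities. It is also open whether, for every pole radius, the tuned Heavy-ball has the worst nonlinear rate among all plants with that radius.
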